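# Splitting the Budget before Seeing the Network: Tight Bounds for Profit Maximization with Multiple Adoptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that promotes several products in a social network must decide how many seeds each product receives and who those seeds are. Algorithms for the *Profit Maximization with Multiple Adoptions* (PM²A) problem make both decisions with the whole network in hand. We ask how much must be known about the network to make the first one.

Let $K$ bound the number of seeds that the budget can buy, and let $L=\ln K$. We prove that the best randomized split chosen without any network information loses a factor of $(1+o(1))L/\ln L$ in the worst case. We then let the company prepare $M$ randomized splits and pick one after seeing the network, and we determine the optimal loss up to an absolute constant for every $K$ and $M$. The loss falls roughly like $1/M$ until $M$ is about $\sqrt L$, and very slowly afterwards. A constant loss needs $K^{\Omega(1)}$ splits. The upper bounds are attained with greedy seeds, while the lower bounds hold for optimal seeds on forests of stars.

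## 1. Introduction

Viral marketing gives a product to a few members of a social network and relies on them to influence others. Kempe et al. [14] formalized the choice of these members as the *Influence Maximization* problem. Zhang et al. [18] introduced the PM²A problem, in which several products with different costs and profits share one network and one budget. Chen et al. [6] gave a $(1-1/e-\varepsilon)$-approximation for it under the Independent Cascade model. They singled out the division of the budget as the central difficulty and studied it experimentally.

A budget is often divided before the campaign is designed, and by someone who has no access to the network. In PM²A there is reason to hope that this is harmless. All products face the same diffusion process, so the network affects the division only through one curve, the best spread attainable with a given number of seeds. This suggests a question: *how much does one need to know about the network in order to split the budget well?*

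We measure information by the size $M$ of a menu of randomized splits prepared in advance. Someone who knows the network picks one of them, and so communicates $\log_2M$ bits. Let $P(K,M)$ be the factor of profit that the best menu loses in the worst case, and let $L=\ln K$. Our contributions are as follows.

- We show that $P(K,1)=(1+o(1))L/\ln L$. For catalogs of at most $q$ products, the loss is $(1+o(1))\min\{q,L/\ln L\}$.
- We determine $P(K,M)$ up to an absolute constant for all $K$ and $M$. For $M\le L^{1/2-\varepsilon}$ we also find the leading constant.
- Our menus are explicit, and one greedy ordering of the nodes supplies the seeds of all products.

Table 1 lists the main regimes. The first $\frac12\log_2L$ bits reduce the loss from $L/\ln L$ to its square root. Multiplying that number of bits by any constant then gains only a further factor $O(\sqrt{\ln L})$.

**Table 1.** Special cases of Theorems 1 and 2, for fixed $\varepsilon>0$.

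| Menu size | $P(K,M)$ |
|---|---|
| $M=1$ | $(1+o(1))\,L/\ln L$ |
| $M\le L^{1/2-\varepsilon}$ | $(1+o(1))\,L/(M\ln(L/M^2))$ |
| $M=\Theta(\sqrt L)$ | $\Theta(\sqrt{L/\ln L})$ |
| $L^{1/2+\varepsilon}\le M\le K$ | $\Theta\big(\sqrt{L/(\ln M\cdot\ln(e+L/\ln M))}\big)$ |

**Related works.** Multi-product seeding [6, 9, 15, 18] and budget splitting between advertising channels [2] have been studied when the diffusion model is given. Eckles et al. [10] study the network information needed to decide *whom* to seed for one product. Bienkowski et al. [4] treat the uncertainty opposite to ours, with a known submodular function and an unknown cardinality. To our knowledge, the information needed to split the PM²A budget has not been studied.

The closest works concern simultaneous optimization. Goel and Meyerson [12] and Cho and Goel [8] seek one allocation that is good for all symmetric concave utilities, and obtain logarithmic guarantees. Goel and Estrin [11] handle an unknown concave function through the basic functions $k\mapsto\min\{k,t\}$. In our setting, with fractional seeds and a concave curve, that approach gives loss $O(L)$. We improve this order and obtain the exact constant, with integral seeds, a hard budget and curves that need not be concave.

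Our menus are randomized versions of the *portfolios* of Gupta, Moondra and Singh [13]. For minimizing ordered norms of the loads of identical jobs on $d$ machines, they show that factor $\alpha>4$ is achievable with $O(\log d/\log(\alpha/4))$ solutions and can require $\Omega(\log d/(\log\alpha+\log\log d))$. Extending Chakrabarty and Swamy [5], they also give constant-factor portfolios of polynomial size for general feasible sets. The constant-loss end of our upper bound is an analogue of that result. Their bounds do not imply our trade-off, which has a different shape.

We borrow the greedy inequality [16], dependent rounding [1, 17] and the alteration method [3]. Rounding to powers of two and geometrically scaled hard instances are standard in this area; see [13].

**Organization.** Section 2 defines the problem. Section 3 reduces it to a game on $O(L)$ cells. Section 4 constructs the menus, and Section 5 shows that they are optimal. Section 6 concludes. All proofs are in the Appendix.

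## 2. Problem Formulation

### 2.1 Diffusion Model

A network is a digraph $G=(V,E)$ on $n\ge1$ nodes with a probability on each edge. In the *Independent Cascade* model, each edge is live independently with its probability. The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. The function $\sigma$ is nondecreasing and submodular, with $\sigma(\emptyset)=0$ [14]. Our upper bounds use no other property of it. For integers $t\ge0$, put
$$f(t)=\max_{|S|\le t}\sigma(S).$$

### 2.2 Problem Definition

A *catalog* consists of a budget $B$ and $q$ products. Product $i$ costs $c_i\in(0,B]$ per seed and earns $p_i>0$ per adoption. A *split* is a vector $k\in\mathbb Z_{\ge0}^q$ with $\sum_ic_ik_i\le B$. Products spread independently and may share seeds, so the profit of a split is
$$\rho_G(k)=\sum_{i=1}^qp_if(k_i).$$
The PM²A optimum is $\mathit{OPT}=\max_k\rho_G(k)$.

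**Definition 1 (Menus and their loss).** A *plan* is a probability distribution over splits. A *menu* is a finite set of plans, chosen with knowledge of the catalog only. The *loss* of a menu $\mathcal M$ is
$$\sup_G\ \frac{\mathit{OPT}}{\max_{\Pi\in\mathcal M}\mathbb E_{k\sim\Pi}\,\rho_G(k)}.$$
We define $P(K,M)$ as the supremum, over catalogs with $B/\min_ic_i\le K$, of the infimum of the loss over menus of at most $M$ plans.

The plan is picked before its random choices are made, and every outcome respects the budget. Randomization cannot be dropped.

**Claim 1.** *For every positive integer $K$, there is a catalog with $B/\min_ic_i=K$ on which every single deterministic split has loss at least $\sqrt K$.*

From now on $K\ge16$. We write $\ln^+z=\max\{0,\ln z\}$, $[N]=\{1,\dots,N\}$ and
$$L=\ln K,\qquad \ell=\ln L,\qquad R=L/M^2,\qquad b=\ln(\ell+M^2/L).$$
We shall prove that $P(K,M)=\Theta(1+F_1+F_2)$, where
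$$F_1=\frac{L}{M(\sqrt\ell+\ln^+R)},\qquad F_2=\sqrt{\frac{L}{b\,\ln(e+L/b)}}.$$

## 3. Key Ideas for Splitting the Budget

### 3.1 Reformulation of the Problem

Order the nodes greedily by marginal spread. Let $g(j)$ be the spread of the first $\min\{j,n\}$ nodes, and let $\gamma_j=g(j)-g(j-1)$. Extend $g$ linearly between integers.

**Lemma 1** ([16]). *The function $g$ is nondecreasing and concave. For all integers $j,t\ge0$, we have $g(t)\le f(t)\le g(j)+t\gamma_{j+1}$.*

Choose units so that $\min_ic_i=1$, and hence $B\le K$. Fix $\delta\in(0,1/8]$, and call product $i$ *cheap* if $c_i\le\delta B$.

Place the cheap products consecutively on $(0,\infty)$ in nonincreasing order of $p_i/c_i$. Product $i$ occupies an interval of length $c_i$, open on the left and closed on the right. Let $r(y)=p_i/c_i$ on that interval, and let $r(y)=0$ beyond the last product.

Put $\nu=\lceil\log_2K\rceil+1$. For $0\le j<\nu$, *cell* $j$ is the interval $(2^{j-1},2^j]$, and $r_j=r(2^j)$. An *allocation* is a nonnegative vector $x=(x_0,\dots,x_{\nu-1})$ with sum at most $1$. Algorithm 1 turns an allocation into a plan without looking at the network.

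> **Algorithm 1: Plan$(x)$**
>
> 1. With probability $\delta$, give one seed to a product of largest $p_i$ and stop.
> 2. Let $t(y)=(1-\delta)Bx_j/2^{j-1}$ on cell $j$, and $t(y)=0$ outside the cells. For cheap $i$, let $\kappa_i$ be the average of $t$ over the interval of $i$. For other $i$, let $\kappa_i=0$.
> 3. While two coordinates of $\kappa$ are fractional, move them along the line that preserves $\sum_ic_i\kappa_i$ until one becomes an integer. Choose between the two directions so that the expected displacement is zero.
> 4. Round any remaining fractional coordinate up or down, preserving its mean. Return the resulting vector.

The next lemma replaces the network by hidden weights on the cells.

**Lemma 2.** *Algorithm 1 always returns a split. For every network, one of the following holds when each product is seeded with a prefix of the greedy order.*

*(i) For every $x$, Plan$(x)$ earns at least $\delta^3\mathit{OPT}$ in expectation.*

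*(ii) There are weights $\omega_j\ge0$, vanishing where $r_j=0$, with $\sum_j\omega_j\ge\delta/4$, and nonnegative nondecreasing functions $U_j$, with two properties. First, for every $x$, Plan$(x)$ earns at least $(1-4\delta)\mathit{OPT}\sum_jU_j(x_j)$ in expectation. Second, for all $z\ge0$ and all cells $j',j$ with $r_j>0$,*
$$U_{j'}(z)\ge\frac{r_{j'}}{r_j}\min\{z,\ 2^{j'-j}\omega_j\}.\tag{1}$$

We call $\sum_jU_j(x_j)$ the *score* of $x$.

### 3.2 Framework for Constructing a Menu

By (1), money placed on a cell can collect weight from later cells, at an exponential discount. A single allocation has only about $1/L$ to spend per cell, far less than the total weight. It can therefore afford a discount of nearly $L$, and it needs to fund only one cell in about $\log_2L$. This explains the loss $L/\ln L$. The small constant $\delta/4$ enters only inside a logarithm, which is why greedy seeds attain the optimal leading constant.

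With $M$ allocations, each can cover its own window of cells. However, no window need contain more than a $1/M$ fraction of the weight, so this stops helping near $M=\sqrt L$. Beyond that point we also use the factor $r_{j'}/r_j$ in (1), and we guess several weighted cells at once.

## 4. Algorithms and Their Analysis

### 4.1 Small Menus

> **Algorithm 2: Window Menu** (for large $R$)
>
> 1. Set $\delta=1/\ln R$ and $\Delta=\lfloor\log_2(R/\ln^3R)\rfloor$.
> 2. Cut the cells into $N=\lceil\nu/\Delta\rceil$ blocks of at most $\Delta$ consecutive cells.
> 3. Divide the blocks into $M$ windows of at most $W=\lceil N/M\rceil$ blocks.
> 4. For each window, output Plan$(x)$, where $x$ puts $1/W$ on the first cell of each block of that window.

**Proposition 1.** *As $R\to\infty$, Algorithm 2 has loss at most $(1+o(1))L/(M\ln R)$, uniformly over catalogs.*

### 4.2 Large Menus

Now fix $\delta=1/8$. Group the cells with $r_j>0$ by the value of $\lfloor\log_2r_j\rfloor$. The last cell of a group is a *corner*. Let $j_1<j_2<\cdots$ be the corners. We refer to $j_i$ as corner $i$.

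**Lemma 3.** *In case (ii) of Lemma 2, there are weights $w_i\ge0$ with $\sum_iw_i\ge1/64$ such that, for all $i'\le i$ and $z\ge0$,*
$$U_{j_{i'}}(z)\ge2^{i-i'-1}\min\{z,\ 2^{j_{i'}-j_i}w_i\}.\tag{2}$$

Algorithm 3 takes a target loss $Q$, an integer with $2\le Q\le\nu$. Let $h$ be the largest integer with $h2^h\le Q$, so that $h=\Theta(\ln Q)$. Cut the cells into $N=\lceil\nu/h\rceil$ blocks of at most $h$ consecutive cells, and put
$$J=N/Q^2=\Theta\big(L/(Q^2\ln Q)\big).$$
The *rank* $\operatorname{rk}(i)$ of a corner is the number of earlier corners in its block.

> **Algorithm 3: Corner Menu.** Output Plan$(x)$ for each of the following allocations $x$.
>
> (a) Put $1/\nu$ on every corner.
>
> (b) Put $1/N$ on every corner of rank $0$.
>
> (c) Let $\Delta=\lceil\sqrt h\rceil$, and cut the cells into $\lceil\nu/\Delta\rceil$ stretches of at most $\Delta$ consecutive cells. A corner is a *target* if it is the first corner of its stretch or has rank less than $\Delta+\log_2J$. Divide the targets into as few sets of size at most $Q$ as possible. For each set, form the allocation that puts $1/Q$ on each member.
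>
> (d) If $J>1$, give the blocks distinct labels $(\lambda,\mu,\mu')\in[Q]\times[\lceil J\rceil]\times[Q]$. Consider the integer arrays $m(\mu,t)$, with $\mu\in[\lceil J\rceil]$ and $0\le t<h$, whose sum is at most $4J$ and in which each $m(\mu,t)$ is $0$ or at least $2^t$. For each such array and each $\lambda\in[Q]$, form the allocation that puts $m(\mu,t)/(4JQ)$ on every corner of rank $t$ in a block labeled $(\lambda,\mu,\cdot)$.

In (d), each entry of the array is paid to at most $Q$ corners, so the total is at most $1$.

**Proposition 2.** *Algorithm 3 has loss $O(Q)$. For an absolute constant $C$, its number of plans is at most*
$$C\Big(1+\frac{L}{Q\sqrt{\ln Q}}\Big)+2Qe^{7J}\cdot\mathbf 1[J>1].\tag{3}$$

### 4.3 Putting It All Together

We use Algorithm 2 when $\ln R\ge\sqrt\ell$, and Algorithm 3 with a suitable $Q$ otherwise.

**Theorem 1.** *For all $K\ge16$ and $M\ge1$, we have $P(K,M)=O(1+F_1+F_2)$. If $R\to\infty$, then $P(K,M)\le(1+o(1))L/(M\ln R)$.*

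These guarantees do not require exact values of $\sigma$. The reverse-reachable-set estimator [7] is a coverage function, and it is the average of independent, unbiased samples with values in $\{0,n\}$. Since $\sigma(S)\ge1$ for nonempty $S$, Chernoff's bound and a union bound show that $O(n^2/\varepsilon^2)$ samples make it accurate within $1\pm\varepsilon$ on all sets, with probability at least $1-2^{-n}$.

Using this estimator in place of $\sigma$ multiplies the loss by at most $(1+\varepsilon)/(1-\varepsilon)$. The expected greedy profit of Plan$(x)$ is $\delta g(1)\max_ip_i+(1-\delta)\sum_ip_ig(\kappa_i)$, with $\kappa$ as in step 2. Hence a plan and its seeds can be selected in time polynomial in the input size, $M$ and $1/\varepsilon$.

## 5. Worst-Case Evaluation

### 5.1 Hard Instances

Fix integers $D\ge2$, $\Lambda\ge2D$ and $1\le s\le N$. Consider the catalog of $N$ products with
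$$c_i=\Lambda^{i-1},\qquad p_i=c_iD^{-i},\qquad B=s\Lambda^{N-1}.$$
For $S\subseteq[N]$ with $|S|=s$, let $G_S$ consist of $\Lambda^{N-j}$ disjoint stars on $D^j$ nodes for each $j\in S$. Every edge points from a center to a leaf and has probability $1$.

**Lemma 4.** *On $G_S$ we have $\mathit{OPT}\ge B$. A plan with expected budget shares $x_i=\mathbb E[c_ik_i]/B$ earns at most*
$$B\sum_{j\in S}\sum_{i=1}^ND^{j-i}\min\{x_i,\ \Lambda^{i-j}/s\}.\tag{4}$$

To defeat a menu, we need one set $S$ that makes (4) small for all its plans. Near $M=\sqrt L$, a union bound for a random $S$ is too weak. We therefore sample a set and delete the elements that help some plan too much.

**Lemma 5.** *Let $(v_{aj})$ be a matrix with $M$ rows, column set $X$, entries in $[0,\beta]$ and row sums at most $\Gamma$. Let $\pi\in(0,1]$ and $\theta>0$ satisfy $\eta:=e\pi\Gamma/\theta\le1/e$. Put $m=\max\{1,\theta/\beta\}$. Then some $S\subseteq X$ satisfies*
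$$|S|\ge\pi\Big(|X|-\frac{M\Gamma m\eta^m}{\theta}\Big)\quad\text{and}\quad\sum_{j\in S}v_{aj}\le\theta+\beta\ \text{ for every row }a.$$

### 5.2 Lower Bounds

**Proposition 3.** *Fix an integer $D\ge2$. As $K\to\infty$, uniformly in $M$,*
$$P(K,M)\ge\frac{(1-o(1))\,L}{(1+6/D)\,M\,(\ln^+R+9\sqrt\ell\,\ln D)}.$$

**Proposition 4.** *For large $K$ and $M\ge\sqrt L$, we have $P(K,M)=\Omega(F_2)$.*

Together these match Theorem 1.

**Theorem 2.** *For all $K\ge16$ and $M\ge1$, with absolute implied constants,*
$$P(K,M)=\Theta(1+F_1+F_2).$$
*If $(\ln R)/\sqrt\ell\to\infty$, then $P(K,M)=(1+o(1))L/(M\ln R)$.*

**Corollary 1.** *Over catalogs with at most $q$ products, the worst-case loss of the best single plan is $(1+o(1))\min\{q,L/\ln L\}$ as $K\to\infty$.*

## 6. Conclusion

We have determined how the profit attainable in PM²A depends on the information available when the budget is split. With no information, the loss is asymptotically $\ln K/\ln\ln K$. About $\frac12\log_2\ln K$ bits reduce it to the square root of that quantity. For a sufficiently large constant loss, $\Theta(\log K)$ bits are necessary and sufficient, however many products there are.

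These are worst-case results, and we have not measured the loss on real networks. It remains open to find the leading constant for large menus, and to treat products whose diffusion probabilities differ.

## Appendix A. Proofs

**Proof of Claim 1.** Take $B=K$, $(c_1,c_2)=(1,K)$ and $(p_1,p_2)=(1,\sqrt K)$. A split that seeds product 2 cannot seed product 1. On $K$ isolated nodes it earns $\sqrt K$, while $\mathit{OPT}=K$. Any other split earns at most $1$ on a single node, where $\mathit{OPT}=\sqrt K$. ∎

**Proof of Lemma 1.** Submodularity and the greedy rule give $\gamma_1\ge\gamma_2\ge\cdots\ge0$. Clearly $g(t)\le f(t)$. Adding any $t$ nodes to the first $j$ greedy nodes increases the spread by at most $t\gamma_{j+1}$, which gives the last inequality. ∎

**Proof of Lemma 2.** After step 2, $\sum_ic_i\kappa_i\le\int t\le(1-\delta)B$. Step 3 preserves this sum, and step 4 adds at most $\delta B$. So the output is a split. Each coordinate ends at the floor or ceiling of its initial value $\kappa_i$ and keeps its mean. Hence steps 2–4 earn $\sum_ip_ig(\kappa_i)$ in expectation.

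If $g(1)\max_ip_i\ge\delta^2\mathit{OPT}$, then step 1 gives (i). Assume otherwise. An optimal split gives fewer than $1/\delta$ seeds in total to products that are not cheap. Since $f(t)\le tg(1)$, these products earn at most $\delta\,\mathit{OPT}$.

For the analysis, multiply $\sigma$ by a constant so that $\mathit{OPT}=B/(1-2\delta)$. The cheap products then earn at least $(1-\delta)\mathit{OPT}\ge(1+\delta)B$ in the optimal split.

For $r\ge0$, let $d(r)$ be the number of indices $j$ with $r\gamma_j>1$, and put $\phi(r)=r\,g(d(r))$. The function $\phi$ is nondecreasing, and it exceeds $1$ wherever it is positive. Moreover,
$$r\,g(z)\ge\min\{z,\phi(r)\}\quad(z\ge0),\qquad r\,f(k)\le\phi(r)+k\quad(k\in\mathbb Z_{\ge0}).\tag{5}$$
The first inequality holds because $rg$ has slope above $1$ on $[0,d(r)]$ and is nondecreasing. The second is Lemma 1 with $j=d(r)$.

Apply the second inequality to each cheap product in the optimal split, with $r=p_i/c_i$. Multiplying by $c_i$ and summing gives
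$$\int_0^\infty\phi(r(y))\,dy\ge(1+\delta)B-B=\delta B.$$
The integral over $(0,2^{\nu-1}]$ is also at least $\delta B$. Indeed, either the integrand vanishes beyond $2^{\nu-1}$, or it exceeds $1$ on this whole interval, whose length is at least $B$.

Define $\omega_j=2^{j-1}\phi(r_j)/B$. The integrand is nonincreasing, and it is constant on $(0,1]$. Therefore
$$\delta B\le\phi(r_0)+\sum_{j=0}^{\nu-2}2^j\phi(r_j)\le4B\sum_j\omega_j.$$

Define $U_j(z)=(2^{j-1}/B)\,r_j\,g(Bz/2^{j-1})$. The first inequality of (5), with $r=r_j$ and argument $Bz/2^{j'-1}$, gives (1).

Finally, use Jensen's inequality on each product's interval, the bound $r(y)\ge r_j$ on cell $j$, and the concavity of $U_j$:
$$\sum_ip_ig(\kappa_i)\ge\int r(y)\,g(t(y))\,dy\ge B\sum_jU_j((1-\delta)x_j)\ge(1-\delta)B\sum_jU_j(x_j).$$
Steps 2–4 run with probability $1-\delta$, and $(1-\delta)^2B=(1-\delta)^2(1-2\delta)\mathit{OPT}\ge(1-4\delta)\mathit{OPT}$. ∎

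**Proof of Proposition 1.** Since $L/M\ge R\to\infty$, we have $W=(1+o(1))L/(M\ln R)$. In case (i) of Lemma 2, the loss is at most $\ln^3R=o(W)$.

Consider case (ii). Let $I$ be a block with first cell $j'$ and total weight $\omega(I)$. Since $\sum_{j\in I}2^{j-j'}\le2^\Delta$, some $j\in I$ has $2^{j'-j}\omega_j\ge2^{-\Delta}\omega(I)$. By (1) and $r_{j'}\ge r_j$,
$$U_{j'}(1/W)\ge\min\{1/W,\ 2^{-\Delta}\omega(I)\}.$$
Some window has weight at least $\delta/(4M)$, so its allocation has score at least $\min\{1/W,\ 2^{-\Delta}\delta/(4M)\}$. For large $R$,
$$\frac{2^{-\Delta}\delta}{4M}\ge\frac{\ln^2R}{4RM}=\frac{M\ln^2R}{4L}\ge\frac1W.$$
The loss is thus at most $W/(1-4\delta)=(1+o(1))W$. ∎

**Proof of Lemma 3.** Let $w_i$ be the maximum of $2^{j_i-j}\omega_j$ over the cells $j$ in the group of corner $i$. That group has weight at most $2w_i$, so $\sum_iw_i\ge\delta/8=1/64$. Apply (1) with $j'=j_{i'}$ and the maximizing $j$. The values of $\lfloor\log_2r\rfloor$ at these two cells differ by at least $i-i'$, so $r_{j'}/r_j\ge2^{i-i'-1}$. ∎

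**Proof of Proposition 2.** *Size.* There are at most $N$ corners of each rank, and $N\le2\nu/h$. So the number of targets is at most
$$\lceil\nu/\Delta\rceil+N\big(\Delta+1+\max\{0,\log_2J\}\big)=O(\nu/\sqrt h)+JQ^2\max\{0,\log_2J\}.$$
Thus (a)–(c) produce $O(1+L/(Q\sqrt{\ln Q}))$ plans, plus at most $QJ\log_2J\le Qe^{7J}$ when $J>1$.

To count the arrays in (d), give an array of sum $u$ the weight $2^{4J-u}\ge1$, and then drop the bound on the sum. The count is at most
$$2^{4J}\prod_{\mu}\prod_{t\ge0}\big(1+2^{1-2^t}\big)\le2^{4J}e^{2\lceil J\rceil}\le e^{7J}.$$
There are $Q$ choices of $\lambda$, which proves (3).

*Loss.* Case (i) of Lemma 2 gives loss at most $512$. In case (ii), it suffices to find an allocation of score $\Omega(1/Q)$. Call corner $i$

- *light* if $w_i\le2^h/N$;
- *medium* if it is not light and $w_i\le2^{\operatorname{rk}(i)}Q/N$;
- *heavy* otherwise, in which case $w_i>2^{\operatorname{rk}(i)}/(JQ)$.

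One of the three types has total weight at least $1/192$.

*Light corners.* A light corner has $w_i/Q\le h2^h/(\nu Q)\le1/\nu$. By (2) with $i'=i$, it contributes at least $w_i/(2Q)$ to the score of (a).

*Medium corners.* In a block that contains a medium corner, let $i$ be the last one, and let $i'$ be the first corner of the block. Then $2^{j_{i'}-j_i}w_i\ge2^{-h}w_i>1/N$. By (2), corner $i'$ contributes at least $2^{\operatorname{rk}(i)-1}/N$ to the score of (b). The medium corners of the block have total weight at most $2^{\operatorname{rk}(i)+1}Q/N$. Summing over blocks, (b) scores at least $1/(4Q)$ times the medium weight.

It remains to treat the case in which the heavy corners have total weight at least $1/192$.

*Some heavy corner $i$ has $w_i\ge1/Q$.* If $\operatorname{rk}(i)<\Delta+\log_2J$, then $i$ is a target, and putting $1/Q$ on it scores at least $1/(2Q)$. Otherwise $w_i>2^\Delta/Q$. By (2), putting $1/Q$ on the first corner of its stretch then scores at least $1/(2Q)$. In both cases an allocation from (c) suffices.

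*Every heavy corner has $w_i<1/Q$.* This forces $J>1$. For some $\lambda$, the heavy corners in blocks with first label $\lambda$ have weight at least $1/(192Q)$. Let $T$ be a minimal subset of them with at least this weight. By minimality, $\sum_{i\in T}w_i\le2/Q$.

Let $m(\mu,t)$ be the sum of $\lceil JQw_i\rceil$ over the $i\in T$ of rank $t$ whose block has second label $\mu$. Since $JQw_i>2^{\operatorname{rk}(i)}\ge1$, each nonzero $m(\mu,t)$ is at least $2^t$, and the entries sum to at most $\sum_{i\in T}2JQw_i\le4J$. So this array occurs in (d). Its allocation puts at least $w_i/4$ on each $i\in T$. By (2), it scores at least $\sum_{i\in T}w_i/8\ge1/(1536Q)$. ∎

**Proof of Theorem 1.** The second assertion is Proposition 1. For the first, we may assume that $K$ is large, because $P$ is nondecreasing in $K$ and nonincreasing in $M$, and Proposition 1 bounds $P(K,1)$ for large $K$. If $\ln R\ge\sqrt\ell$, Proposition 1 gives loss $O(F_1)$.

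Otherwise
$$M>\sqrt L\,e^{-\sqrt\ell/2}\qquad\text{and}\qquad\frac{L}{2M\sqrt\ell}\le F_1\le\frac{L}{M\sqrt\ell}.$$
Put $\xi=L/b$. The quantity $F_2^2=\xi/\ln(e+\xi)$ increases with $\xi$, and $b\ge\ln\ell\ge1$. Hence
$$\sqrt{L/(2b\ell)}\le F_2\le\sqrt{L/\ell}.\tag{6}$$
Run Algorithm 3 with $Q=\lceil A(1+F_1+F_2)\rceil$, where $A$ is a large absolute constant. For large $K$ we have $Q\le\nu$. It suffices to show that each of the two terms of (3) is at most $M/2$.

*First term.* If $M>L$, then $L/(Q\sqrt{\ln Q})\le M/A$. If $M\le L$, then $b\le2\ell$, so (6) gives $\ln Q\ge\ell/3$. Together with $Q\ge AF_1$, this gives $L/(Q\sqrt{\ln Q})\le4M/A$. As $A$ and $M$ are large, the first term is at most $M/2$.

*Second term.* If $M\le\sqrt L$, then $Q\ge\frac A2\sqrt{L/\ell}$ and $\ln Q\ge\ell/3$. So $J=O(1/A^2)$ is at most $1$, and the term vanishes.

Now let $M>\sqrt L$. Then $Q\le4A\sqrt{L/\ell}$ and $M^2\ell/L\ge e^b/2$, so $M/Q\ge e^{b/2}/(6A)$. Also, $Q\ge2(1+F_2)$ implies $\ln Q=\Omega(\ln(e+\xi))$. Therefore
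$$J=O\Big(\frac{L}{A^2F_2^2\ln(e+\xi)}\Big)=O(b/A^2),$$
and $7J\le b/4$ for large $A$. Thus $2Qe^{7J}\le12AMe^{-b/4}$. This is at most $M/2$ for large $K$, because $b\ge\ln\ell$. ∎

**Proof of Lemma 4.** For each $j\in S$, seed product $j$ at the centers of the $\Lambda^{N-j}$ stars of size $D^j$. This costs $B/s$ and earns $B/s$, so $\mathit{OPT}\ge B$.

On the other hand, $f(k)\le\sum_{j\in S}D^j\min\{k,\Lambda^{N-j}\}$. Hence
$$p_if(k_i)\le B\sum_{j\in S}D^{j-i}\min\{c_ik_i/B,\ \Lambda^{i-j}/s\}.$$
Sum over $i$, take expectations and apply Jensen's inequality. ∎

**Proof of Lemma 5.** Sample each column independently with probability $\pi$. For each row $a$, fix an order of the columns in which $v_{aj}$ is nondecreasing. Let $Y_{aj}$ be the sum of the entries of row $a$ over the sampled columns that strictly precede $j$ in this order.

Delete a sampled column $j$ if $Y_{aj}>\theta$ for some $a$, and let $S$ be the set of survivors. Considering the last survivor in the order of row $a$ shows that $\sum_{j\in S}v_{aj}\le\theta+\beta$.

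Fix $a$ and $j$, and write $v=v_{aj}$. We claim that
$$\Pr[Y_{aj}>\theta]\le\eta^m\,mv/\theta.\tag{7}$$
If $v=0$, then $Y_{aj}=0$. Otherwise put $z=\theta/(mv)$. The variable $Y_{aj}$ is a sum of independent terms in $[0,v]$, with mean at most $\pi\Gamma<\theta$.

- If $z\ge1$, Chernoff's bound gives $\Pr[Y_{aj}>\theta]\le(e\pi\Gamma/\theta)^{\theta/v}=\eta^{mz}\le\eta^me^{1-z}\le\eta^m/z$.
- If $z<1$, then $\beta\ge v>\theta/m=\min\{\theta,\beta\}$, so $m=1$. Markov's inequality gives $\Pr[Y_{aj}>\theta]\le\eta\le\eta/z$.

This proves (7). The variable $Y_{aj}$ is independent of whether $j$ is sampled. Summing (7) over $a$ and $j$, the expected number of deletions is at most $\pi M\Gamma m\eta^m/\theta$. So some outcome has the stated number of survivors. ∎

**Proof of Proposition 3.** Let $K$ be large in terms of $D$, and put
$$\Gamma=D^{2\sqrt\ell},\qquad s=\lceil M/\Gamma^3\rceil,\qquad\Lambda=\lceil\Gamma^4\max\{1,R\}\rceil,\qquad N_0=\Big\lfloor\frac{L-\ell}{\ln\Lambda}\Big\rfloor.$$
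We show that, for every positive integer $N\le N_0$, some catalog with $N$ products forces loss at least
$$\frac{N}{(1+6/D)M}.\tag{8}$$
The proposition follows with $N=N_0$, since $\ln\Lambda\le\ln^+R+9\sqrt\ell\ln D=O(\ell)$.

If $M>N$, then (8) is below $1$ and there is nothing to prove. So let $\tau=M/N\le1$. Then $s\le M\le N\le L$, and the catalog of Section 5.1 has $B/c_1=s\Lambda^{N-1}\le K$.

Take a menu of $M$ plans, and let $x^a$ be the share vector of plan $a$. The inner sum in (4) is at most $v_{aj}=y_{aj}+u_{aj}$, where
$$y_{aj}=\sum_{i\ge j}D^{j-i}x_i^a,\qquad u_{aj}=\sum_{d=1}^{j-1}D^d\min\{x_{j-d}^a,\ \Lambda^{-d}/s\}.$$

*Row sums.* We have $\sum_jy_{aj}\le D/(D-1)\le1+2/D$. Put $d_0=\lceil\sqrt\ell\rceil$. Then $\Lambda^{d_0}\ge D^{8\ell}\ge L\ge N$, so
$$\sum_ju_{aj}\le\sum_{d\ge1}D^d\min\{1,\Lambda^{d_0-d}\}\le3D^{d_0}.$$
For large $K$, the row sums of $(v_{aj})$ are therefore at most $\Gamma$.

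*Entries.* From $\Lambda s\ge\Gamma RM=\Gamma L/M\ge\Gamma/\tau$ we get
$$u_{aj}\le\frac{2D}{\Lambda s}\le\frac{2D\tau}{\Gamma}\le\frac\tau D.$$
Let $X$ be the set of columns $j$ with $\sum_ay_{aj}\le(1+4/D)\tau$. The average of this sum over all columns is at most $(1+2/D)\tau$. By Markov's inequality, $|X|\ge2N/(D+4)\ge2N/(3D)$. On $X$, all entries $v_{aj}$ are at most $\beta=(1+5/D)\tau$.

*Selection.* Apply Lemma 5 with $\theta=\tau/D$ and $\pi=\tau\Gamma^{-5/2}$. Here $m=1$ and $\eta=eD\Gamma^{-3/2}\le1/e$. We obtain a set of size at least
$$\pi\Big(\frac{2N}{3D}-\frac{eD^2N}{\sqrt\Gamma}\Big)\ge\frac{M}{3D\Gamma^{5/2}}\ge\frac{M}{\Gamma^3}.$$
It therefore contains a subset $S$ of size $s$. By Lemma 4, every plan earns at most $(\theta+\beta)B=(1+6/D)\tau B$ on $G_S$, while $\mathit{OPT}\ge B$. This proves (8). ∎

**Proof of Proposition 4.** Put $Q=\lfloor F_2/2\rfloor$. Since $P\ge1$, we may assume $Q\ge4$. Use the catalog of Section 5.1 with
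$$D=Q,\qquad\Lambda=Q^2,\qquad N=\Big\lfloor\frac{L}{3\ln Q}\Big\rfloor,\qquad s=\lceil N/Q\rceil.$$
Then $s\Lambda^{N-1}\le Q^{3N}\le K$. Since $\ln Q\le\ln(e+L/b)$, we have $L/(Q^2\ln Q)\ge4b$. As $b\ge1$, this gives $N\ge bQ^2$ and $s\le2N/Q$.

In the double sum of (4), the terms with $i>j$ total at most $1/(D-1)$. The terms with $i<j$ total at most $D/(\Lambda-D)$. Both bounds equal $1/(Q-1)$.

For the terms with $i=j$, take a menu with share vectors $x^1,\dots,x^M$. Apply Lemma 5 to $v_{aj}=\min\{x_j^a,1/s\}$ with
$$X=[N],\qquad\beta=1/s,\qquad\Gamma=1,\qquad\pi=2s/N\le4/Q,\qquad\theta=4e^2/Q.$$
Then $\eta\le1/e$ and $m=\theta s\ge4e^2b$.

We have $M\le\sqrt L\,e^{b/2}$, $Q\ge F_2/4$ and $b,\ell\le e^b$. With (6), these give
$$4M/Q\le16\,e^{b/2}\sqrt{2b\ell}\le e^{5b}\le e^m.$$
So Lemma 5 yields a set of size at least
$$\pi(N-Mse^{-m})\ge\pi(N-sQ/4)\ge\pi N/2=s.$$
Take a subset $S$ of size $s$. Since $s\ge Q$, every plan earns at most
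$$B\Big(\theta+\frac1s+\frac2{Q-1}\Big)=O(B/Q)$$
on $G_S$. The loss is therefore $\Omega(Q)=\Omega(F_2)$. ∎

**Proof of Theorem 2.** Theorem 1 gives the upper bounds. Always $P\ge1$, and $F_1+F_2=O(1)$ for bounded $K$, so let $K$ be large. Proposition 3 with $D=2$ gives $P=\Omega(F_1)$. If $M\ge\sqrt L$, Proposition 4 gives $P=\Omega(F_2)$. If $M<\sqrt L$, then $R>1$, and (6) gives
$$F_1=\frac{\sqrt{LR}}{\sqrt\ell+\ln R}\ge\sqrt{\frac L\ell}\cdot\frac{\sqrt R}{1+\ln R}=\Omega(F_2).$$
This proves the first assertion.

If $(\ln R)/\sqrt\ell\to\infty$, then $K\to\infty$. For each fixed $D$, Proposition 3 gives
$$\liminf\ \frac{P(K,M)\,M\ln R}{L}\ge\frac1{1+6/D}.$$
Letting $D\to\infty$ proves the second assertion. ∎

**Proof of Corollary 1.** Giving the whole budget to a uniformly random product earns at least $\mathit{OPT}/q$. Together with Proposition 1, this proves the upper bound. For the lower bound, use (8) with $M=1$ and $N=\min\{q,N_0\}$. For each fixed $D$ we have $N_0=(1-o(1))L/\ln L$, and $D$ is arbitrary. ∎
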